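\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Capa}{\mathsf{Cap}}
\newcommand{\xo}{\xi^{\circ}}

\begin{document}

\title{Wasserstein Distributionally Robust Regret against the Best Nonlinear Measurement-Feedback Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
This paper studies distributionally robust (DR) regret-optimal (RO) control of a known, partially observed linear system. The benchmark is the best of all noncausal, possibly nonlinear, measurement-feedback (MF) controllers for the true disturbance distribution. The horizon $N$ is finite, the cost is quadratic, and the distribution lies in a Wasserstein-2 ball around a standard Gaussian. When the sensor also has independent white Gaussian noise of known positive variance, we give a log-determinant convex program that returns a linear controller and a bound on its worst-case regret. For a nonzero sensor and a radius proportional to $\sqrt N$, no causal controller improves on this bound by more than a fraction $O(\sqrt{\log N/N})$, uniformly in the state dynamics and the cost weights. The distributions that force this regret come from random dirty-paper codes. An example shows that Gaussian distributions, or affine benchmarks, can underestimate it by an arbitrarily large factor. When all of the sensor noise is ambiguous, as in Hajar et al., 2023~\cite{HKH}, we solve the problem exactly for every horizon and every positive radius. A linear controller obtained from a semi-definite program is then minimax, and the value is the same for causal, noncausal and clairvoyant benchmarks.
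\end{abstract}

\section{Introduction}

In regret-optimal control~\cite{Sabag,ROMF}, a causal controller is judged by how much more it pays than a controller that can see the future. Under full information this benchmark is canonical, because one noncausal controller is best for every disturbance. Under partial observability, Goel and Hassibi~\cite{ROMF} showed that no linear noncausal controller has this property. They therefore adopted the $H_2$-optimal noncausal controller $K_0$ as the benchmark, and left other choices to future work.

Distributionally robust control asks for good performance under every distribution near a nominal one. It was combined with regret in~\cite{DRORO} for full information, and then extended to measurement feedback~\cite{HKH,YS} and to the infinite horizon~\cite{Kargin}. The partially observed formulation of Hajar, Kargin and Hassibi~\cite{HKH} retains $K_0$. This leaves a mismatch: the distribution ranges over a Wasserstein ball, while the benchmark remains tuned to its center. A small regret may then mean only that the benchmark has also performed badly.

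The present paper removes the choice of benchmark. For each distribution in the ball, we compete with every noncausal MF controller, linear or not, and we minimize the worst-case regret over all causal controllers. For a finite horizon $N$ and a standard Gaussian nominal distribution, we obtain the following.
\begin{itemize}
\item If part of the sensor noise is known to be independent white Gaussian noise, a convex program yields a linear controller and a regret bound valid for every $N$. For a nonzero sensor and radius $r=\rho\sqrt N$, with $\rho>0$ fixed, both are optimal up to a relative error $O(\sqrt{\log N/N})$ (Theorem~\ref{thm:main}). The plant need not be stable.
\item If all of the sensor noise is ambiguous, as in~\cite{HKH}, a semi-definite program (SDP) gives the exact solution for all $N$ and $r>0$. It also solves the problem in which the benchmark must be causal (Theorem~\ref{thm:exact}).
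\item With a calibrated Gaussian sensor, restricting to Gaussian distributions or affine benchmarks can understate the regret by any factor. Designing against $K_0$ can be suboptimal by any factor (Section~\ref{sec:examples}).
\end{itemize}

For the worst-case \emph{cost}, affine output feedback is known to be optimal around Gaussian or elliptical distributions~\cite{Taskesen,Nylof}. Those results rest on a least favorable distribution of the same family, which our example rules out for regret. Regret against a benchmark that knows the distribution has been studied by Fiechtner and Blanchet. They show that evaluating it is NP-hard for static problems with max-affine losses~\cite{FBstatic}. They also show that affine policies are asymptotically, but not always exactly, optimal for fully observed systems with i.i.d.\ disturbances~\cite{FB}. In the latter setting the benchmark is affine and depends only on the mean. Here it is a nonlinear smoother that depends on the entire distribution.

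Our tools come from information theory. Wu and Verd\'u~\cite{WV} observed that trading Wasserstein distance for estimation error is Witsenhausen's problem~\cite{Wits}. For many independent copies of that scalar problem, Grover and Sahai~\cite{GS} proposed combining linear scaling with dirty-paper coding~\cite{GP,Costa}. Grover, Wagner and Sahai~\cite{GWS} proved converses from the data-processing inequality that we also use, and Choudhuri and Mitra~\cite{CM} reported that this combination is asymptotically optimal. Regret adds two difficulties. We have a single plant with memory and hidden states, and the code must help the benchmark without helping any fixed controller. We handle them with a matrix converse and a matching construction based on the Poisson matching lemma of Li and Anantharam~\cite{LA}. Using a prior that meets a slightly tightened constraint on average is an idea of Pinsker~\cite{Pinsker}.

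Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:problem} states the problem. Section~\ref{sec:tractable} contains the convex programs and the proofs, and Section~\ref{sec:examples} gives examples and limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\{\cdot\}_+$ for the block lower triangular part of a matrix. Mutual information is denoted by $\MI(\cdot\,;\cdot)$, and logarithms are natural. For random vectors $a$ and $b$, $\Err(a|b)$ is the second-moment matrix of $a-\E[a|b]$, and $\mmse(a|b)\coloneqq\Tr\Err(a|b)$. Every centered Gaussian vector satisfies
\begin{equation}\label{eq:fourth}
\E\|a\|^4\le 3(\E\|a\|^2)^2 .
\end{equation}

\subsection{A Linear Dynamical System}
For $t=0,\dots,N-1$ and $x_0=0$, let
\begin{equation}\label{eq:ss}
\begin{aligned}
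x_{t+1}&=Ax_t+Bu_t+w_t,\\
y_t&=Cx_t+\tau v_t+\sigma z_t,
\end{aligned}
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Symbols without a time index denote stacked trajectories. The disturbance
\[
\xi\coloneqq(w,v)\in\mathbb R^d,\qquad d\coloneqq N(n+p),
\]
has an unknown distribution $P$. The noise $z\sim\mathcal N(0,I_{Np})$ is independent of $\xi$. The constants $\tau,\sigma\ge0$ are known and not both zero. The model of~\cite{HKH} is $(\tau,\sigma)=(1,0)$, while $\tau=0$ describes a fully calibrated sensor.

The cost is $\sum_t (x_t^TQx_t+u_t^TRu_t)$ with $Q,R\succ0$. After absorbing $Q$ and $R$ into $x$ and $u$, it becomes $\mathcal J(u,\xi)=\|x\|^2+\|u\|^2$, where
\begin{equation}
x=Fu+Gw,\qquad y=Ju+Lw+\tau v+\sigma z
\end{equation}
and $F,G,J,L$ are strictly block lower triangular.

\subsection{Controller Design}
Subtracting the known effect of the input from $y$ leaves
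\begin{equation}
\eta\coloneqq y-Ju=D\xi+\sigma z,\qquad D\coloneqq\begin{bmatrix}L&\tau I\end{bmatrix}.
\end{equation}
An \emph{MF controller} is any Borel map $u=\pi(\eta)$. It is \emph{causal} if $u_t$ depends only on $\eta_0,\dots,\eta_t$. Since $J$ is strictly causal, these are exactly the causal feedback laws in $y$.

Factor $T\coloneqq I+F^TF=T^{\frac T2}T^{\frac12}$ with $T^{\frac12}$ lower triangular, and set $H\coloneqq-T^{-\frac T2}F^T\begin{bmatrix}G&0\end{bmatrix}$. Completing the square gives
\begin{equation}\label{eq:square}
\mathcal J(u,\xi)=\|T^{\frac12}u-H\xi\|^2+\min_{u'}\mathcal J(u',\xi).
\end{equation}
The expected regret against a \emph{clairvoyant} controller, which sees $\xi$ itself, is therefore
\begin{equation}
\ell(\pi,P)\coloneqq\E_P\|T^{\frac12}\pi(\eta)-H\xi\|^2\in[0,\infty].
\end{equation}
For a linear controller $T^{\frac12}u=Y\eta$, and with $M=\E_P[\xi\xi^T]$, this equals
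\begin{equation}
f_\sigma(Y,M)\coloneqq\Tr\!\big((H-YD)M(H-YD)^T\big)+\sigma^2\|Y\|_F^2 .
\end{equation}
Let $\mathcal K$ be the space of block lower triangular $Nm\times Np$ matrices. As in~\cite{ROMF}, $Y\in\mathcal K$ is implemented by $u=Ky$, where
\begin{equation}\label{eq:K}
K=(I+EJ)^{-1}E,\qquad E=T^{-\frac12}Y .
\end{equation}
The function $\phi_\sigma(M)\coloneqq\min_{Y\in\mathcal K}f_\sigma(Y,M)$ is concave and nonnegative on $M\succeq0$. If $\pi$ is causal, block $t$ of $T^{\frac12}\pi(\eta)$ is a function of $\eta_0,\dots,\eta_t$. Gaussian conditional expectations are linear, so
\begin{equation}\label{eq:lqg}
\ell(\pi,\mathcal N(0,M))\ge\phi_\sigma(M)\quad\text{for every causal }\pi .
\end{equation}

\subsection{Regret against a Fixed Benchmark}
Throughout, the nominal distribution is $P_0=\mathcal N(0,I_d)$. The benchmark $K_0$ of~\cite{ROMF,HKH} is the noncausal linear controller with
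\begin{equation}
Y_0=HD^T(DD^T+\sigma^2I)^{-1}.
\end{equation}
It minimizes $\ell(\cdot,P_0)$ over all MF controllers. The design of~\cite{HKH} minimizes the worst case over $P$ of
\begin{equation}\label{eq:fixed}
\ell(\pi,P)-\ell(K_0,P)
\end{equation}
among causal linear controllers.

\section{Distributionally Robust Regret against All Measurement-Feedback Controllers}\label{sec:problem}

This section lets the benchmark depend on the distribution. The ambiguity set is
\begin{equation}
\mathcal P_r\coloneqq\{P:\ W_2(P,P_0)\le r\},
\end{equation}
where $W_2^2(P,P_0)$ is the minimum of $\E\|\xi-\xo\|^2$ over couplings of $\xi\sim P$ and $\xo\sim P_0$. We define the {\bf distribution-aware regret} as
\begin{equation}\label{eq:reg}
\Reg(\pi,P)\coloneqq\E_P\mathcal J(\pi(\eta),\xi)-\inf_{\pi'}\E_P\mathcal J(\pi'(\eta),\xi),
\end{equation}
where $\pi'$ ranges over all MF controllers. By~\eqref{eq:square},
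\begin{equation}
\Reg(\pi,P)=\ell(\pi,P)-e(P),\quad e(P)\coloneqq\mmse_P(H\xi|\eta).
\end{equation}
It exceeds~\eqref{eq:fixed} by $\Reg(K_0,P)$, the regret of the fixed benchmark itself. Our problem is
\begin{equation}\label{eq:V}
V(r)\coloneqq\inf_{\pi\text{ causal}}\ \sup_{P\in\mathcal P_r}\Reg(\pi,P).
\end{equation}
We write $V_{\rm c}(r)$ for the value when $\pi'$ in~\eqref{eq:reg} must also be causal, and $V_{\rm cl}(r)$ for the value when $\Reg$ is replaced by $\ell$. Then
\begin{equation}\label{eq:order}
0\le V_{\rm c}(r)\le V(r)\le V_{\rm cl}(r).
\end{equation}

Since $e$ is concave in $P$, the inner problem in~\eqref{eq:V} maximizes a convex functional. That functional is not determined by second moments, even for linear $\pi$. The duality argument of~\cite{DRORO,HKH} therefore does not apply.

\section{Tractable Formulation}\label{sec:tractable}

We first bound~\eqref{eq:V} by a convex program, and then construct distributions that nearly attain the bound. We assume $\sigma>0$, except in Section~\ref{sec:exact}.

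\subsection{A Convex Upper Bound}
Let $\zeta=(\xo,\xi)$ be a coupling that is independent of $z$. Our variables are two symmetric $2d\times2d$ matrices, which stand for its second moment and its error matrix given $\eta$:
\[
\Gamma=\begin{bmatrix}I&\Gamma_{01}\\ \Gamma_{01}^T&M\end{bmatrix},\qquad
\Delta=\begin{bmatrix}\Delta_{00}&\Delta_{01}\\ \Delta_{01}^T&\Delta_{11}\end{bmatrix}.
\]
Put $\tilde D\coloneqq\begin{bmatrix}0&D\end{bmatrix}$ and $\Sigma\coloneqq DMD^T+\sigma^2I$, and define
\begin{align}
c(\Gamma)&\coloneqq d+\Tr M-2\Tr\Gamma_{01},\\
s(\Gamma,\Delta)&\coloneqq\tfrac12\log\det\Delta_{00}+\tfrac12\log\det(\Sigma/\sigma^2),\\
g(\Gamma,\Delta)&\coloneqq\phi_\sigma(M)-\Tr(H\Delta_{11}H^T).
\end{align}
The transport cost $c$ is affine, and $s$ and $g$ are concave. Let $\mathcal F_r$ be the convex set of pairs with $c(\Gamma)\le r^2$, $s(\Gamma,\Delta)\ge0$, and
\begin{equation}\label{eq:lmi}
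\Delta\succeq0,\qquad
\begin{bmatrix}\Gamma-\Delta&\Gamma\tilde D^T\\ \tilde D\Gamma&\Sigma\end{bmatrix}\succeq0 .
\end{equation}

We record three facts about $\mathcal F_r$.
\begin{enumerate}
\item[(F1)] If $\zeta$ has second moment $\Gamma$, then~\eqref{eq:lmi} holds whenever $0\preceq\Delta\preceq\Err(\zeta|\eta)$. Indeed, for $\Delta=\Err(\zeta|\eta)$ the block matrix is the second moment of $(\E[\zeta|\eta],\eta)$. Conditioning on further variables only decreases $\Err$.
\item[(F2)] On $\mathcal F_r$ we have $0\preceq\Delta\preceq\Gamma$. The triangle inequality in $L^2$ then gives $M\preceq(1+r)^2I$ and $\Tr M\le(\sqrt d+r)^2$. Hence the closed set $\mathcal F_r$ is compact.
\item[(F3)] On $\mathcal F_r$ we have $g\ge0$. Indeed, a Schur complement gives $\Delta_{11}\preceq M-MD^T\Sigma^{-1}DM$, so $\Tr(H\Delta_{11}H^T)\le f_\sigma(Y,M)$ for every $Y$.
\end{enumerate}
The coupling $\xi=\xo$ with $\Delta=\Err(\zeta|\eta)$ has $c=s=0$, so $\mathcal F_r$ is nonempty. Define
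\begin{equation}\label{eq:U}
U(r)\coloneqq\max_{(\Gamma,\Delta)\in\mathcal F_r}g(\Gamma,\Delta).
\end{equation}
Take any maximizer $(\Gamma_*,\Delta_*)$, with corresponding $M_*$ and $\Sigma_*$. Factor $\Sigma_*=\Sigma_*^{\frac12}\Sigma_*^{\frac T2}$ with $\Sigma_*^{\frac12}$ lower triangular. The unique minimizer of $f_\sigma(\cdot,M_*)$ on $\mathcal K$ is
\begin{equation}\label{eq:Ystar}
Y_*=\big\{HM_*D^T\Sigma_*^{-\frac T2}\big\}_+\Sigma_*^{-\frac12}.
\end{equation}
Let $K_*$ be the controller obtained from $Y_*$ through~\eqref{eq:K}.

\begin{lem}\label{lem:upper}
For $\sigma>0$ and every $P\in\mathcal P_r$, we have $\Reg(K_*,P)\le U(r)$.
\end{lem}
\begin{proof}
Let $\zeta$ be an optimal coupling of $P_0$ and $P$, independent of $z$. Set $\Gamma=\E[\zeta\zeta^T]$ and $\Delta=\Err(\zeta|\eta)$. Then $c(\Gamma)\le r^2$, and~\eqref{eq:lmi} holds by (F1). Gaussians maximize entropy under a second-moment constraint, and $\xo\to\xi\to\eta$ is a Markov chain. Hence
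\[
-\tfrac12\log\det\Delta_{00}\le\MI(\xo;\eta)\le\MI(\xi;\eta)\le\tfrac12\log\det(\Sigma/\sigma^2).
\]
Thus $(\Gamma,\Delta)\in\mathcal F_r$, and
\begin{equation}\label{eq:tangent}
\Reg(K_*,P)=f_\sigma(Y_*,M)-\Tr(H\Delta_{11}H^T).
\end{equation}
Since $f_\sigma$ is a strongly convex quadratic in $Y$, the function $\phi_\sigma$ is differentiable at $M_*$, with gradient $(H-Y_*D)^T(H-Y_*D)$. The right side of~\eqref{eq:tangent} is therefore the affine tangent to $g$ at $(\Gamma_*,\Delta_*)$. By first-order optimality, it is at most $U(r)$ on the convex set $\mathcal F_r$.
\end{proof}

\subsection{Nearly Least Favorable Distributions}
The lower bound takes three steps. We first realize a feasible pair by a Gaussian model in which the benchmark receives side information $\alpha$. We then hide $\alpha$ in the distribution, so that whoever knows the distribution can decode it. Finally, we enforce the Wasserstein constraint.

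\begin{lem}\label{lem:gauss}
Let $\sigma>0$ and $(\Gamma,\Delta)\in\mathcal F_r$. There is a centered Gaussian vector $(\xo,\xi,\alpha)$, independent of $z$, such that:
\begin{enumerate}
\item $(\xo,\xi)$ has covariance $\Gamma$, and $\xi$ is a linear function of $(\xo,\alpha)$;
\item $\Err(\xi|\alpha,\eta)\preceq\Delta_{11}$;
\item $\MI(\alpha;\eta)-\MI(\alpha;\xo)=s(\Gamma,\Delta)$, and both terms are finite.
\end{enumerate}
\end{lem}
\begin{proof}
Square roots in this proof are symmetric. Since $s\ge0$, we have $\Delta_{00}\succ0$. Set
\[
S=\begin{bmatrix}S_0\\S_1\end{bmatrix}\coloneqq\begin{bmatrix}\Delta_{00}\\ \Delta_{01}^T\end{bmatrix}\Delta_{00}^{-\frac12}.
\]
Then $S_0$ is invertible, $S_0S_0^T=\Delta_{00}$, and $SS^T\preceq\Delta$. Hence~\eqref{eq:lmi} holds with $SS^T$ in place of $\Delta$. A congruence by $\left[\begin{smallmatrix}I&0\\-\tilde D&I\end{smallmatrix}\right]$ turns it into
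\[
\begin{bmatrix}S\\-DS_1\end{bmatrix}\begin{bmatrix}S\\-DS_1\end{bmatrix}^T\preceq\begin{bmatrix}\Gamma&0\\0&\sigma^2I\end{bmatrix}.
\]
It follows that $S=\Gamma^{\frac12}Z_1$ and $-DS_1=\sigma Z_2$ for some matrices with $Z_1^TZ_1+Z_2^TZ_2\preceq I$. Since $S$ has full column rank, so does $Z_1$. Therefore
\[
\Theta\coloneqq I-\sigma^{-2}S_1^TD^TDS_1\succeq Z_1^TZ_1\succ0,
\]
and $S\Theta^{-1}S^T=\Gamma^{\frac12}Z_1\Theta^{-1}Z_1^T\Gamma^{\frac12}\preceq\Gamma$.

Take $\alpha\sim\mathcal N(0,\Gamma-S\Theta^{-1}S^T)$ and $\beta\sim\mathcal N(0,I_d)$, independent of each other and of $z$, and let
\[
\zeta=\alpha+S\Theta^{-\frac12}\beta .
\]
This vector has covariance $\Gamma$. Since $S_0$ is invertible, $\beta$ is a linear function of $(\xo,\alpha)$, which proves 1). Next,
\[
\Err(\beta|\alpha,\eta)=\big(I+\Theta^{-\frac12}(I-\Theta)\Theta^{-\frac12}\big)^{-1}=\Theta .
\]
So $\Err(\zeta|\alpha,\eta)=SS^T\preceq\Delta$, which proves 2). Finally,
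\begin{align*}
\MI(\alpha;\xo)&=-\tfrac12\log\det(S_0\Theta^{-1}S_0^T)\\
&=-\tfrac12\log\det\Delta_{00}+\tfrac12\log\det\Theta,\\
\MI(\alpha;\eta)&=\MI(\alpha,\beta;\eta)-\MI(\beta;\eta|\alpha)\\
&=\tfrac12\log\det(\Sigma/\sigma^2)+\tfrac12\log\det\Theta .
\end{align*}
Subtracting proves 3).
\end{proof}

The second step uses the following known result.

\begin{lem}[Poisson matching; Definition 1 and Lemma 2 in~\cite{LA}]\label{lem:pml}
Let $\mu$ be a probability measure on a Polish space $\Omega$. Let $\mathcal C=\{(\omega_i,t_i)\}$ be a Poisson process on $\Omega\times[0,\infty)$ with intensity $\mu\times\mathrm{Leb}$. For a probability measure $\nu\ll\mu$, let $\mathcal C[\nu]$ be the point $\omega_i$ that minimizes $t_i/\frac{d\nu}{d\mu}(\omega_i)$. Then $\mathcal C[\nu]\sim\nu$.

Suppose further that $X$ is independent of $\mathcal C$, that $\omega=\mathcal C[\nu_X]$, and that $O$ is conditionally independent of $\mathcal C$ given $(X,\omega)$. If $\nu_X,\nu'_O\ll\mu$ are probability kernels, then almost surely
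\[
\Pr\big(\mathcal C[\nu'_O]\ne\omega\mid X,\omega,O\big)\le\min\Big\{1,\frac{d\nu_X/d\mu}{d\nu'_O/d\mu}(\omega)\Big\}.
\]
\end{lem}

In the next two lemmas, the observation $o$ is either the whole vector $\eta$ or its first block $\eta_0$. We write $e_o(P)\coloneqq\mmse_P(H\xi|o)$.

\begin{lem}\label{lem:code}
Let $\sigma>0$. Let $(\xo,\xi,\alpha)$ be centered Gaussian and independent of $z$, with $\xo\sim P_0$, $\xi\sim\bar P=\mathcal N(0,M)$, and $\xi$ a linear function of $(\xo,\alpha)$. Put $\bar c=\E\|\xi-\xo\|^2$. Suppose that an integer $k\ge2$ satisfies
\begin{equation}\label{eq:slack}
\bar s\coloneqq\MI(\alpha;o)-\MI(\alpha;\xo)\ge5\log k+4\sqrt{d\log k}.
\end{equation}
Then there are a random distribution $P_{\mathcal C}$ and a coupling of it with $P_0$, of quadratic cost $c_{\mathcal C}$, such that:
\begin{enumerate}
\item $\E P_{\mathcal C}=\bar P$;
\item $\E c_{\mathcal C}=\bar c$ and $\Var c_{\mathcal C}\le2\bar c^2/k$;
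\item $\E\,e_o(P_{\mathcal C})\le\mmse(H\xi|\alpha,o)+15\,e_o(\bar P)/\sqrt k$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Construction.} Since $\sigma>0$, $\MI(\alpha;o)$ is finite, and by~\eqref{eq:slack} so is $\MI(\alpha;\xo)$. The Gaussian kernels $P_{\alpha|\xo}$ and $P_{\alpha|o}$ therefore have densities with respect to $P_\alpha$. Denote these densities, evaluated at $\alpha$, by $\exp(\imath_1)$ and $\exp(\imath_2)$.

Let $\mathsf u_k$ be uniform on $\{1,\dots,k\}$, and draw the codebook $\mathcal C$ of Lemma~\ref{lem:pml} with $\mu=P_\alpha\times\mathsf u_k$. Independently draw $\xo\sim P_0$, a label $j\sim\mathsf u_k$, and $z$. Set
\[
(\alpha,j)=\mathcal C[P_{\alpha|\xo}\times\delta_j],
\]
and form $\xi$ from $(\xo,\alpha)$ by the given linear map. The vector $(\xo,\xi,\alpha,z)$ has exactly its original Gaussian law. Define $P_{\mathcal C}$ as the law of $\xi$ given $\mathcal C$, and $c_{\mathcal C}\coloneqq\E[\|\xi-\xo\|^2|\mathcal C]$. Given $\mathcal C$, we still have $\xo\sim P_0$, and $z$ is still standard Gaussian and independent of $\xi$. This gives the coupling and 1).

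\emph{Transport cost.} The points of $\mathcal C$ with different labels form i.i.d.\ processes. Hence $c_{\mathcal C}$ is the average of $k$ i.i.d.\ variables, one for each value of $j$. Each is a conditional expectation of $\|\xi-\xo\|^2$, so it has mean $\bar c$ and, by~\eqref{eq:fourth}, variance at most $2\bar c^2$. This proves 2).

\emph{Decoding.} Let $(\hat\alpha,\hat\jmath)=\mathcal C[P_{\alpha|o}\times\mathsf u_k]$, which depends only on $(\mathcal C,o)$. Apply Lemma~\ref{lem:pml} with $X=(\xo,j)$. For $0<\lambda\le\frac14$,
\begin{align*}
\Pr(\hat\alpha\ne\alpha)&\le\E\min\{1,k\exp(\imath_1-\imath_2)\}\\
&\le k^\lambda\,\E\exp(\lambda(\imath_1-\imath_2)).
\end{align*}
In canonical correlation coordinates, each $\imath_l-\E\imath_l$ is a sum of at most $d$ independent terms $\frac{\varrho}{2}(a^2-b^2)$. Here $\varrho\in[0,1)$ is a canonical correlation and $a,b$ are independent standard normals. Such a term has moment generating function $t\mapsto(1-t^2\varrho^2)^{-1/2}$. By Cauchy--Schwarz,
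\begin{align*}
\Pr(\hat\alpha\ne\alpha)&\le k^\lambda\exp(-\lambda\bar s)(1-4\lambda^2)^{-d/2}\\
&\le\exp\big(\lambda(\log k-\bar s)+3d\lambda^2\big).
\end{align*}
Choose $\lambda=\min\{\frac14,\sqrt{\log k/(3d)}\}$. Then
\[
\log k+3d\lambda+\frac{\log k}{\lambda}\le5\log k+2\sqrt{3d\log k}\le\bar s,
\]
and so $\Pr(\hat\alpha\ne\alpha)\le1/k$.

\emph{Estimation.} In the Gaussian model, let $h=H\xi-\E[H\xi|o]$, $\psi(\alpha,o)=\E[h|\alpha,o]$, and $\delta=\E\|h\|^2=e_o(\bar P)$. Put $\hat h=\psi(\hat\alpha,o)$ if $\|\psi(\hat\alpha,o)\|^2\le\sqrt k\,\delta$, and $\hat h=0$ otherwise. By~\eqref{eq:fourth} and Markov's inequality, the event
\[
\mathcal E=\{\hat\alpha\ne\alpha\}\cup\{\|\psi(\alpha,o)\|^2>\sqrt k\,\delta\}
\]
has probability at most $4/k$. Outside $\mathcal E$ we have $\hat h=\psi(\alpha,o)$. Thus, by Cauchy--Schwarz and~\eqref{eq:fourth},
\begin{align*}
\E\|h-\hat h\|^2&\le\E\|h-\psi(\alpha,o)\|^2+2\E\big[1_{\mathcal E}(\|h\|^2+\sqrt k\,\delta)\big]\\
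&\le\mmse(H\xi|\alpha,o)+(4\sqrt3+8)\,\delta/\sqrt k .
\end{align*}
For fixed $\mathcal C$, the sum of $\hat h$ and the Gaussian linear estimate $\E[H\xi|o]$ is a function of $o$. Its mean-square error under $P_{\mathcal C}$ is therefore at least $e_o(P_{\mathcal C})$. Since $4\sqrt3+8<15$, this proves 3).
\end{proof}

Some realizations of $P_{\mathcal C}$ fall outside the ball, and a nonlinear controller might incur much of its cost on them. The third step excludes this possibility.

\begin{lem}\label{lem:ball}
In the setting of Lemma~\ref{lem:code}, let $\bar c\le(1-\theta)r^2$ with $r>0$ and $0<\theta<1$, and let $e_o\le\bar e$ on $\mathcal P_r$. Suppose that a causal $\pi$ satisfies $\ell(\pi,P)-e_o(P)\le\mathcal R$ on $\mathcal P_r$, where $0\le\mathcal R<\infty$. Then
\begin{equation}\label{eq:lower}
\mathcal R\ge\phi_\sigma(M)-\mmse(H\xi|\alpha,o)-\frac{15\bar e}{\sqrt k}-\frac{2(\mathcal R+\bar e)}{k\theta^3}.
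\end{equation}
\end{lem}
\begin{proof}
Let $\mathcal B=\{c_{\mathcal C}>r^2\}$, $\nu=\E[1_{\mathcal B}P_{\mathcal C}]$ and $a=\E[1_{\mathcal B}c_{\mathcal C}]$. Extend $\ell(\pi,\cdot)$ linearly to finite measures. We claim that
\begin{equation}\label{eq:bad}
\ell(\pi,\nu)\le\frac{2(\mathcal R+\bar e)}{k\theta^3}.
\end{equation}
We may assume $\Pr(\mathcal B)>0$. On $\mathcal B$ we have $c_{\mathcal C}-\bar c\ge\theta c_{\mathcal C}\ge\theta r^2$. Hence
\[
a\le\frac{\Var c_{\mathcal C}}{\theta^2r^2}\le\frac{2r^2}{k\theta^2}.
\]
Put $\lambda=\theta r^2/a$. Since $a\ge r^2\Pr(\mathcal B)$, we have $\lambda\Pr(\mathcal B)\le\theta$, so
\[
P'=\lambda\nu+(1-\lambda\Pr(\mathcal B))\bar P
\]
is a probability distribution. Mixing the couplings gives $W_2^2(P',P_0)\le\lambda a+\bar c\le r^2$. Therefore $\lambda\,\ell(\pi,\nu)\le\ell(\pi,P')\le\mathcal R+\bar e$, which proves~\eqref{eq:bad}.

Outside $\mathcal B$ we have $P_{\mathcal C}\in\mathcal P_r$. By~\eqref{eq:lqg} and part 1) of Lemma~\ref{lem:code},
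\begin{align*}
\phi_\sigma(M)\le\ell(\pi,\bar P)&=\ell(\pi,\nu)+\E[1_{\mathcal B^c}\,\ell(\pi,P_{\mathcal C})]\\
&\le\ell(\pi,\nu)+\mathcal R+\E\,e_o(P_{\mathcal C}).
\end{align*}
Now apply~\eqref{eq:bad} and part 3) of Lemma~\ref{lem:code}.
\end{proof}

\subsection{The Minimax Regret}
To make the error terms in~\eqref{eq:lower} independent of the plant, we compare them with $U(r)$. For $r>0$, define
\begin{equation}
\kappa\coloneqq(1+r)^2\max\{1,2d/r^2\}.
\end{equation}
Also let $\Pi\coloneqq(I+D^TD/\sigma^2)^{-1}$, so that $e(P_0)=\Tr(H\Pi H^T)$.

\begin{lem}\label{lem:kappa}
For $\sigma,r>0$ and every $P\in\mathcal P_r$, we have $e(P)\le\kappa\,U(r)$.
\end{lem}
\begin{proof}
The second moment of $P$ satisfies $M\preceq(1+r)^2I$. Hence $e(P)\le f_\sigma(Y_0,M)\le(1+r)^2e(P_0)$.

Next put $a=\max\{0,1-r^2/(2d)\}$. Let $\Gamma$ be the covariance of the coupling $\xi=a\xo+\sqrt{1-a^2}\,\xi'$, where $\xi'\sim P_0$ is independent. Let
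\[
\Delta=\begin{bmatrix}I\\aI\end{bmatrix}\Pi\begin{bmatrix}I&aI\end{bmatrix}.
\]
Then $c(\Gamma)=2d(1-a)\le r^2$ and $s(\Gamma,\Delta)=0$. Since $\Pi\preceq(I+a^2D^TD/\sigma^2)^{-1}$, we have $\Delta\preceq\Err(\zeta|\eta,\xi')$, and the pair is feasible by (F1). As $\phi_\sigma(I)\ge e(P_0)$,
\[
U(r)\ge(1-a^2)\,e(P_0)\ge\min\{1,r^2/(2d)\}\,e(P_0).\qedhere
\]
\end{proof}

The accuracy of the convex program is governed by the capacity of the channel from the disturbance to the sensor, at input energy $r^2$:
\begin{equation}\label{eq:cap}
\Capa(r)\coloneqq\max_{\Phi\succeq0,\ \Tr\Phi\le r^2}\tfrac12\log\det(I+D\Phi D^T/\sigma^2).
\end{equation}
We can now state the main result.

\begin{thm}[Tractable Formulation of Distribution-Aware Regret]\label{thm:main}
Let $P_0=\mathcal N(0,I_d)$, $\sigma>0$ and $r>0$.
\begin{enumerate}
\item $U(r)$ is the value of the convex program
\begin{equation}\label{eq:program}
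\begin{aligned}
&\max_{\Gamma,\Delta,X,Z}\ \Tr X-\Tr(H\Delta_{11}H^T)\\
&\text{s.t. }\begin{cases}
c(\Gamma)\le r^2,\quad\Delta\succeq0,\quad\{Z\}_+=0\\[2pt]
\begin{bmatrix}HMH^T-X&HMD^T+Z\\ DMH^T+Z^T&\Sigma\end{bmatrix}\succeq0\\[8pt]
\begin{bmatrix}\Gamma-\Delta&\Gamma\tilde D^T\\ \tilde D\Gamma&\Sigma\end{bmatrix}\succeq0\\[8pt]
\log\det\Delta_{00}+\log\det(\Sigma/\sigma^2)\ge0 .
\end{cases}
\end{aligned}
\end{equation}
The linear controller $K_*$ given by~\eqref{eq:Ystar} and~\eqref{eq:K} satisfies
\[
V(r)\le\sup_{P\in\mathcal P_r}\Reg(K_*,P)\le U(r).
\]
\item Let $0<\varepsilon<1$ and $\Lambda=2\log(64\kappa/\varepsilon^2)$. If
\begin{equation}\label{eq:cond}
\varepsilon\,\Capa(r)\ge20\Lambda+16\sqrt{d\Lambda},
\end{equation}
then $V(r)\ge(1-\varepsilon)U(r)$.
\item Let $\chi\coloneqq\max\{\tau,\|C\|\}>0$, and let $r=\rho\sqrt N$ with $\rho>0$. For all $N\ge2$,
\begin{equation}
\Big(1-C_0\sqrt{\tfrac{\log N}{N}}\Big)U(r)\le V(r)\le U(r),
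\end{equation}
where $C_0$ depends only on $n+p$, $\rho$ and $\chi/\sigma$.
\end{enumerate}
\end{thm}
\begin{proof}
1) Dualize the constraint $Y\in\mathcal K$ in the definition of $\phi_\sigma$ with the term $-2\Tr(Y^TZ)$, where $\{Z\}_+=0$. This gives
\[
\phi_\sigma(M)=\max_{\{Z\}_+=0}\Tr\big(HMH^T-\Xi\,\Sigma^{-1}\Xi^T\big),
\]
where $\Xi=HMD^T+Z$. A Schur complement turns~\eqref{eq:U} into~\eqref{eq:program}. The regret bound is Lemma~\ref{lem:upper}.

2) Put $\theta=\varepsilon/4$. We mix three points of $\mathcal F_r$.
\begin{itemize}
\item With weight $1-2\theta$, take $(\Gamma_*,\Delta_*)$.
\item With weight $\theta$, take the coupling $\xi=\xo$ and $\Delta=\Err(\zeta|\eta)$. Here $c=s=0$.
\item With weight $\theta$, take $\xi=\xo+\xi'$ and $\Delta=\Err(\zeta|\eta)$, where $\xi'\sim\mathcal N(0,\Phi)$ is independent and $\Phi$ attains~\eqref{eq:cap}. Here $c\le r^2$ and $s=\MI(\xi;\eta|\xo)=\Capa(r)$.
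\end{itemize}
By concavity and (F3), the mixture $(\Gamma,\Delta)$ satisfies
\[
c\le(1-\theta)r^2,\quad s\ge\theta\,\Capa(r),\quad g\ge(1-2\theta)U(r).
\]
Choose an integer $k$ with $15\kappa^2/\theta^4\le k\le16\kappa^2/\theta^4$. Then $\log k\le\Lambda$. By~\eqref{eq:cond}, the Gaussian vector that Lemma~\ref{lem:gauss} assigns to $(\Gamma,\Delta)$ satisfies~\eqref{eq:slack} with $o=\eta$. It also satisfies $\mmse(H\xi|\alpha,\eta)\le\Tr(H\Delta_{11}H^T)$.

Let $\pi$ be causal, with worst-case regret $\mathcal R$. We may assume $\mathcal R\le U(r)$. By Lemma~\ref{lem:kappa}, Lemma~\ref{lem:ball} applies with $\bar e=\kappa U(r)$. Since $\kappa\ge1$,
\[
\mathcal R\ge\Big(1-2\theta-\frac{15\kappa}{\sqrt k}-\frac{4\kappa}{k\theta^3}\Big)U(r).
\]
Here $15\kappa/\sqrt k\le\sqrt{15}\,\theta^2\le\theta$ and $4\kappa/(k\theta^3)\le\theta$. Hence $\mathcal R\ge(1-\varepsilon)U(r)$.

3) We first show that
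\begin{equation}\label{eq:caplow}
\Capa(r)\ge\tfrac{N-1}{2}\log(1+\rho^2\chi^2/\sigma^2).
\end{equation}
If $\chi=\tau$, put independent variance $\rho^2$ on one coordinate of each $v_t$. Otherwise, choose unit vectors $a,b$ with $b^TCa=\chi$. Use the channel input $w_t=\rho\beta_ta$ for $t\le N-2$, with $\beta_t$ i.i.d.\ standard normal and all other entries zero. The outputs $(b^T\eta_{t+1})_{t\le N-2}$ equal $L'\beta$ plus white noise of variance $\sigma^2$, where $L'$ is triangular with diagonal entries $\rho\chi$. Data processing and Minkowski's determinant inequality give~\eqref{eq:caplow}.

Now take $\varepsilon=C_0\sqrt{\log N/N}$ with $C_0\ge1$. If $\varepsilon\ge1$, there is nothing to prove. Otherwise $\kappa=O(N)$ gives $\Lambda=O(\log N)$, so the right side of~\eqref{eq:cond} is $O(\sqrt{N\log N})$, with a constant that depends only on $n+p$ and $\rho$. By~\eqref{eq:caplow}, condition~\eqref{eq:cond} holds once $C_0$ is large enough.
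\end{proof}

\noindent{\bf Remark 1:} The controller $K_*$ is the LQG controller for colored Gaussian disturbances with covariance $M_*$, and it involves no coding. The coding is done by the adversary. Averaged over the codebook, the disturbance is exactly Gaussian, so nonlinearity does not help a controller that is ignorant of the codebook. The benchmark knows the distribution, and can do at least as well as the decoder.

\noindent{\bf Remark 2:} The constant $C_0$ does not involve $A$, $B$, $Q$ or $R$. Parts 1) and 2) use only the matrices $H$ and $D$, so they also hold for time-varying plants.

\subsection{Exact Solution for a Fully Ambiguous Sensor}\label{sec:exact}
In the model of~\cite{HKH}, the first measurement $y_0=v_0$ is a channel of infinite capacity. The approximation error then disappears.

\begin{thm}\label{thm:exact}
Let $P_0=\mathcal N(0,I_d)$ and $(\tau,\sigma)=(1,0)$. For every $N$ and every $r>0$, we have $V_{\rm c}(r)=V(r)=V_{\rm cl}(r)$. The common value is that of the SDP
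\begin{equation}\label{eq:sdp}
\begin{aligned}
&\min_{Y\in\mathcal K,\ \gamma\ge0,\ X}\ \gamma(r^2-d)+\Tr X\\
&\text{s.t. }\begin{bmatrix}X&\gamma I&0\\ \gamma I&\gamma I&(H-YD)^T\\0&H-YD&I\end{bmatrix}\succeq0 .
\end{aligned}
\end{equation}
The linear controller given by an optimal $Y$ is minimax among all causal controllers for each of the three benchmarks.
\end{thm}
\begin{proof}
Let $\mathcal G$ be the compact convex set of matrices $\Gamma\succeq0$ with upper left block $I$ and $c(\Gamma)\le r^2$. Call $\Gamma\in\mathcal G$ \emph{strict} if $\Gamma\succ0$ and $c(\Gamma)<r^2$. One strict point has $M=I$ and $\Gamma_{01}=aI$, with $a<1$ close to $1$.

For a linear controller, the supremum of $\ell$ over $\mathcal P_r$ is $\max_{\mathcal G}f_0(Y,M)$. By SDP duality, which applies because a strict point exists, and a Schur complement, this is the minimum in~\eqref{eq:sdp} over $(\gamma,X)$. The minimum over $Y$ is attained, since $f_0(Y,I)$ is coercive when $DD^T\succeq I$. By the minimax theorem, the value of~\eqref{eq:sdp} is
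\[
U_0\coloneqq\max_{\Gamma\in\mathcal G}\phi_0(M).
\]
Thus $V_{\rm cl}(r)\le U_0$. By~\eqref{eq:order}, it remains to prove $V_{\rm c}(r)\ge U_0$.

Fix a strict $\Gamma$, and choose $0<r'<r$ and $\theta\in(0,1)$ with $c(\Gamma)\le(1-\theta)r'^2$. Let $\pi$ be causal, with worst-case regret $\mathcal R<\infty$ against the causal benchmark. A controller that uses only $\eta_0$ is causal. Hence
\begin{equation}\label{eq:first}
\ell(\pi,P)-\mmse_P(H\xi|\eta_0)\le\mathcal R
\end{equation}
for all $P\in\mathcal P_r$.

Now take $\sigma>0$ with $Np\sigma^2\le r^2-r'^2$. If $(w,v)\sim P\in\mathcal P_{r'}$, then the law of $(w,v+\sigma z)$ belongs to $\mathcal P_r$. Since $H\xi$ depends only on $w$, inequality~\eqref{eq:first} also holds on $\mathcal P_{r'}$ in the model with parameters $(1,\sigma)$.

In that model, let $(\xo,\xi)\sim\mathcal N(0,\Gamma)$, $\alpha=\xi$ and $o=\eta_0=v_0+\sigma z_0$. Because $\Gamma\succ0$, $\MI(\alpha;\xo)$ is finite, while $\MI(\alpha;o)\to\infty$ as $\sigma\to0$. So every $k$ satisfies~\eqref{eq:slack} for small enough $\sigma$. Apply Lemma~\ref{lem:ball} at radius $r'$, with $\bar e=(1+r)^2\|H\|_F^2$. We have $\mmse(H\xi|\alpha,o)=0$ and $\phi_\sigma\ge\phi_0$, so letting $k\to\infty$ gives $\mathcal R\ge\phi_0(M)$.

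Finally, mix a maximizer in $\mathcal G$ with a strict point, giving the latter weight $\lambda\in(0,1)$. The mixture is strict and has $\phi_0\ge(1-\lambda)U_0$. Letting $\lambda\to0$ gives $\mathcal R\ge U_0$.
\end{proof}

\noindent{\bf Remark 3:} Programs of the form~\eqref{eq:sdp} are familiar from~\cite{DRORO,YS}. The content of Theorem~\ref{thm:exact} is that this one is exact for benchmarks that see only the measurements. It also shows that $V$ jumps by $e(P_0)$ at $r=0$, from $\phi_0(I)-e(P_0)$ to $\phi_0(I)$.

\subsection{LQG and RO Control as Limiting Cases}
Let $\sigma>0$ again. At $r=0$, all blocks of $\Gamma$ equal $I$, and $0\preceq\Delta\preceq\Gamma$ forces all blocks of $\Delta$ to coincide. Then~\eqref{eq:lmi} gives $\Delta_{00}\preceq\Pi$, while $s\ge0$ gives $\det\Delta_{00}\ge\det\Pi$. So $\mathcal F_0$ is a single point, and the nested compact sets $\mathcal F_r$ shrink to it. As $r\to0$, $K_*$ therefore tends to the nominal LQG controller, and $U(r)\to\phi_\sigma(I)-e(P_0)=V(0)$. In particular, any amount of calibrated noise removes the jump of Remark~3.

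At the other extreme,
\begin{equation}\label{eq:RO}
\lim_{r\to\infty}U(r)/r^2=\min_{Y\in\mathcal K}\|H-YD\|^2 .
\end{equation}
The right side is the optimal linear RO level from $\xi$ against the clairvoyant benchmark. The upper bound in~\eqref{eq:RO} follows from (F2). For the lower bound, take $\xi=\xo+\xi'$, with $\xi'\sim\mathcal N(0,r^2\Phi)$ independent and $\Tr\Phi=1$, and let $\Delta=\Err(\zeta|\eta,\xi')$. All blocks of $\Delta$ equal $\Pi$, so the pair is feasible and $g\ge r^2\phi_0(\Phi)-e(P_0)$. Maximizing over $\Phi$ and applying the minimax theorem gives~\eqref{eq:RO}.

\section{Examples}\label{sec:examples}

\subsection{A Two-State Plant}
We consider a plant whose sensor detects a disturbance one step before it reaches the actuated state. For $a,b>0$, let
\begin{equation}\label{eq:plant}
A=\begin{bmatrix}0&0\\a&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}b&0\end{bmatrix}.
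\end{equation}
Throughout this section, $Q=I$, $R=1$, $(\tau,\sigma)=(0,1)$, $N\ge3$ and $r=\rho\sqrt N$. Write $w_t=(w'_t,w''_t)$ and $w'_{-1}=0$. Then $T=\operatorname{diag}(2,\dots,2,1)$ and $y_t=\eta_t=bw'_{t-1}+z_t$. Moreover $(H\xi)_{N-1}=0$ and
\[
(H\xi)_t=-(aw'_{t-1}+w''_t)/\sqrt2,\qquad t\le N-2 .
\]
Let $K_1$ be the controller with $u_t=-ay_t/(2b)$ for $1\le t\le N-2$, and $u_t=0$ otherwise. Its error $T^{\frac12}u-H\xi$ has entries
\begin{equation}\label{eq:error}
\big(w''_t-\tfrac abz_t\big)/\sqrt2,\qquad1\le t\le N-2,
\end{equation}
together with $w''_0/\sqrt2$ at $t=0$ and zero at $t=N-1$.

\subsection{Performance under Non-Gaussian Distributions}
For the fixed benchmark, a Gaussian nominal leads to a Gaussian worst case~\cite[Remark 2]{HKH}. For distribution-aware regret, Gaussian distributions can be far from the worst.

\begin{prop}
In~\eqref{eq:plant}, let $0<\rho\le1$, $a=2/\rho^2$ and $b=2/\rho$. For every $P\in\mathcal P_r$, the regret of $K_1$ against the best affine noncausal MF controller for $P$ is at most $9N$. In particular, $\Reg(K_1,P)\le9N$ for every Gaussian $P\in\mathcal P_r$. In contrast, $V(r)\ge N/(3\rho^2)$ for all sufficiently large $N$.
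\end{prop}
\begin{proof}
The regret against the best affine controller is the squared $L^2$ norm of the projection of the error onto affine functions of $\eta$. Let $\Phi$ be the covariance of $(w'_0,\dots,w'_{N-2})$. The projection of $(z_1,\dots,z_{N-1})$ has squared norm $\Tr(I+b^2\Phi)^{-1}$. By~\eqref{eq:error}, this regret is at most
\[
\E\|w''\|^2+\rho^{-2}\Tr(I+b^2\Phi)^{-1}.
\]
The first term is at most $(\sqrt N+r)^2\le4N$. Let $\lambda_i$ be the eigenvalues of $\Phi$. Projecting an optimal coupling onto the eigenvectors gives $\sum_i(1-\sqrt{\lambda_i})^2\le r^2$, so at most $4r^2$ eigenvalues lie below $\frac14$. The trace is therefore at most $4r^2+4N/b^2=5\rho^2N$, and the total is at most $9N$. For Gaussian $P$, the best MF controller is affine.

For the lower bound, take a Gaussian coupling with $M=I$ and independent coordinate pairs. Give each of $w'_0,\dots,w'_{N-3}$ correlation $1-\rho^2/2$ with its nominal counterpart, and leave the other coordinates unchanged. Let $\Delta=\Err(\zeta|\eta,w'_0,\dots,w'_{N-3})$. Then $c=(N-2)\rho^2$, and
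\begin{align*}
s&=\tfrac{N-2}{2}\log\big((\rho^2-\rho^4/4)(1+b^2)\big)\ge0,\\
g&=\frac{(N-2)a^2}{2(1+b^2)}\ge\frac{2(N-2)}{5\rho^2}.
\end{align*}
The pair is feasible by (F1). Part 3) of Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Performance of the Fixed-Benchmark Design}
For the plant~\eqref{eq:plant}, $Y_0$ is diagonal, so $K_0$ is causal. Every other linear controller makes~\eqref{eq:fixed} positive at $P_0$. Applied to this calibrated-sensor model, the criterion of~\cite{HKH} therefore selects $K_0$ for every radius and reports zero regret.

\begin{prop}
In~\eqref{eq:plant}, let $\rho\ge1$, $a=\rho$ and $b=1$. Then
\[
\sup_{P\in\mathcal P_r}\Reg(K_0,P)\ge\frac{\rho^4N}{8},\quad
\sup_{P\in\mathcal P_r}\Reg(K_*,P)\le\frac{5\rho^2N}{2}.
\]
\end{prop}
\begin{proof}
Shift $P_0$ by a vector $\mu$ of length $r$ along the coordinate $w'_0$. Under this distribution, $K_0$ has regret $\|(H-Y_0D)\mu\|^2=a^2r^2/8$. For the second bound, $U(r)$ is at most the supremum of $\ell(K_1,P)$ over $\mathcal P_r$. By~\eqref{eq:error}, this is at most $\frac12((1+\rho)^2+\rho^2)N\le\frac52\rho^2N$. Now apply Lemma~\ref{lem:upper}.
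\end{proof}

\subsection{Limitations}
For $\sigma>0$, the guarantee on $K_*$ holds at every horizon, but the constants in~\eqref{eq:cond} make the lower bound informative only for long horizons. We do not claim that~\eqref{eq:program} is exact at finite $N$, or that the rate $\sqrt{\log N/N}$ is sharp. For a causal benchmark with $\sigma>0$, we obtain only the upper bound $V_{\rm c}(r)\le U(r)$. Both theorems assume a standard Gaussian nominal distribution. Finally, the distributions in the lower bound are highly structured. They belong to the Wasserstein ball, so a designer who considers them implausible needs a smaller ambiguity set.

\section{Conclusion}
This paper showed that DR-RO control under partial observability does not require a benchmark to be fixed in advance. Around a standard Gaussian, and with some calibrated Gaussian sensor noise, one determinant inequality bounds what any nonlinear noncausal controller can gain from knowing the distribution. For a nonzero sensor and a radius proportional to $\sqrt N$, this bound is asymptotically attained, and a linear controller is asymptotically minimax. When all of the sensor noise is ambiguous and the radius is positive, the minimax regret equals the clairvoyant one and is given exactly by an SDP.

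\end{document}
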